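\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof of the Chetverikov--Wilhelm Bound\\ on Ill-Posedness Under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional expectation operator of a nonparametric instrumental variable model has no bounded inverse. Chetverikov and Wilhelm showed that, if the instrument is monotone, the image of a monotone function nevertheless controls the function's truncated $L^2$-norm. We prove this theorem in a few lines by mixing one conditional distribution of the regressor with a point mass and comparing the mixture with a second conditional distribution. The argument involves no derivatives, no smoothing, and no analysis of where the function changes sign. It also gives more: the bound holds pointwise, and no lower bound on the conditional density of the regressor is needed. We then deduce boundedness of the restricted measure of ill-posedness and the non-asymptotic error bound for the constrained series estimator.
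\end{abstract}

\section{Introduction}

Instrumental variable estimation without a functional form is hard because very different regression functions can have almost the same reduced form. In the nonparametric instrumental variable (NPIV) model
\begin{equation}\label{eq:model}
Y=g(X)+\varepsilon,\qquad \Ep[\varepsilon|W]=0,
\end{equation}
with regressor $X$ and instrument $W$ in $[0,1]$, the data reveal $Tg$, where
$$
(Th)(w):=\Ep[h(X)|W=w]f_W(w).
$$
The operator $T$ is typically compact on $L^2[0,1]$, so $Th$ can be small while $h$ is large. \citet{CW15}, henceforth CW, discovered that monotonicity limits this phenomenon. If raising $W$ shifts the distribution of $X$ to the right, in the sense of Assumption~\ref{as:miv} below, then
\begin{equation}\label{eq:cw}
\|h\|_{2,t}\le \bar C\|Th\|_2\qquad\text{for every monotone }h\in L^2[0,1],
\end{equation}
where $\|\cdot\|_{2,t}$ is the $L^2$-norm on an interior interval. This is their Theorem~1, on which their bounds on ill-posedness, estimation error, and the identified set are built.\footnote{Numbered results of CW refer to the 2015 version. In the published version, \citet{CW17}, inequality \eqref{eq:cw} is Lemma~A.1 of the supplement.}

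The only earlier proof of \eqref{eq:cw} that we know is theirs. It first passes from the truncated $L^2$-norm to an $L^1$-norm on a larger interval. For smooth $h$, it then integrates by parts and distinguishes cases according to whether $h$ changes sign, which of three intervals contains its zero, and the signs and sizes of two conditional means. A separate lemma, based on Gaussian smoothing with a correction that restores monotonicity, removes the smoothness restriction.

In this paper, we replace all of these steps by one observation. Write $M(w):=\Ep[h(X)|W=w]$. The monotone IV assumption comes with two values $w_1<w_2$ of the instrument, an interval $(x_1,x_2)$, and a constant $C_F>1$. We show that it forces every increasing $h$ to satisfy
\begin{equation}\label{eq:sandwich}
\frac{C_FM(w_1)-M(w_2)}{C_F-1}\le h(x)\le \frac{C_FM(w_2)-M(w_1)}{C_F-1},\qquad x\in(x_1,x_2).
\end{equation}
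Each side of \eqref{eq:sandwich} is a single application of first-order stochastic dominance. Since $M$ is monotone, its values at $w_1$ and $w_2$ are controlled by its $L^1$-norm, and \eqref{eq:cw} follows, even with the supremum norm on the left and the $L^1$-norm on the right. The monotonicity of $M$ and this last step are taken from CW. Our contribution is \eqref{eq:sandwich} and its proof.

\paragraph{Other related literature.}
Basic references on the model \eqref{eq:model} are \citet{NP03} and \citet{HH05}; the sieve measure of ill-posedness is due to \citet{BCK07}. \citet{FH15} bound functionals of $g$ under shape restrictions when $X$ and $W$ are discrete. \citet{S16} shows that monotonicity of $g$ does not restore well-posedness in the untruncated norm. The property of stochastic dominance that we use is classical \citep[Section~1.A]{SS07}, and bounding order-preserving functionals through mixtures is a familiar device in partial identification \citep{HM95}.

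\paragraph{Notation.}
We write $F_w$ for the conditional distribution function of $X$ given $W=w$. As in CW, these distributions have densities, so they are concentrated on $(0,1)$. Monotonicity is meant in the weak sense, and monotone functions may be unbounded near $0$ and $1$. The $L^r[0,1]$-norm is $\|\cdot\|_r$, while $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We read $\|Df\|_\infty$ as the Lipschitz constant of $f$, possibly infinite, and we set $a/0:=\infty$ for $a\ge0$ and $\sup\emptyset:=0$.

\paragraph{Outline.}
Section~\ref{sec:bound} states the lower bound on $T$ and its consequence for the measure of ill-posedness. Section~\ref{sec:est} treats estimation. The proofs are in the appendix.

\section{A Pointwise Bound under Monotonicity}\label{sec:bound}

Fix constants $0\le x_1<\tilde x_1<\tilde x_2<x_2\le1$ and $0<w_1<w_2<1$.\footnote{The notation of CW admits $w_1=0$ and $w_2=1$, but their constant is finite only when $\min\{w_1,1-w_2\}>0$, and this restriction is necessary. For example, let $X$ and $W$ be independent and uniform, take $0=w_1<w_2<1$ and $0<x_1<x_2<1$, and put $F_0(z)=2z-z^2$ on the null event $W=0$. Their assumptions then hold, yet $Th=0$ for $h(x)=x-1/2$.}

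\begin{assumption}[Monotone IV]\label{as:miv}
For each $z\in(0,1)$, the map $w\mapsto F_w(z)$ is decreasing on $(0,1)$. In addition, for some $C_F>1$,
\begin{align}
F_{w_1}(z)&\ge C_FF_{w_2}(z), && z\in(0,x_2),\label{eq:lower}\\
1-F_{w_2}(z)&\ge C_F(1-F_{w_1}(z)), && z\in(x_1,1).\label{eq:upper}
\end{align}
\end{assumption}

\begin{assumption}[Density]\label{as:density}
(i) The pair $(X,W)$ has a density on $[0,1]^2$ with $\iint f_{X,W}^2\le C_T<\infty$. (ii) The density of $W$ satisfies $0<c_W\le f_W\le C_W<\infty$ on $[0,1]$.
\end{assumption}

These are Assumptions 1 and 2 of CW, less their requirement that the densities of $F_{w_1}$ and $F_{w_2}$ be bounded away from zero on $[x_1,x_2]$. Define
$$
\|h\|_{2,t}:=\Big(\int_{\tilde x_1}^{\tilde x_2}h(x)^2dx\Big)^{1/2},\qquad
\|h\|_{\infty,t}:=\sup_{x_1<x<x_2}|h(x)|,
$$
and
$$
\bar C:=\frac{C_F+1}{(C_F-1)\,c_W\min\{w_1,1-w_2\}}.
$$
Our main result is the following.

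\begin{theorem}[Lower Bound on $T$]\label{thm:main}
Under Assumptions~\ref{as:miv} and \ref{as:density}, every monotone $h\in L^2[0,1]$ satisfies
\begin{equation}\label{eq:main}
\|h\|_{2,t}\le\|h\|_{\infty,t}\le\bar C\|Th\|_1\le\bar C\|Th\|_2 .
\end{equation}
\end{theorem}

The inequality between the outer terms is Theorem 1 of CW. To see why it holds, draw from $F_{w_1}$ and, with probability $1-1/C_F$, replace the draw by a fixed point $x\in(x_1,x_2)$. Condition \eqref{eq:lower} leaves enough room for the result to remain stochastically smaller than a draw from $F_{w_2}$. Taking expectations of an increasing $h$ gives the upper bound in \eqref{eq:sandwich}. In the same way, by \eqref{eq:upper}, a draw from $F_{w_2}$ remains stochastically larger than a draw from $F_{w_1}$ after this replacement, which gives the lower bound.

We next allow $h$ to decrease slightly. Let $\mathcal H(a)$ consist of those $h\in L^2[0,1]$ for which $x\mapsto h(x)+ax$ is increasing, and let $\mathcal H(\infty):=L^2[0,1]$. The restricted measure of ill-posedness introduced by CW is
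$$
\tau(a):=\sup\big\{1/\|Th\|_2:\ h\in\mathcal H(a),\ \|h\|_{2,t}=1\big\}.
$$
Their Corollary 1 now takes an explicit form.

\begin{corollary}[Restricted Measure of Ill-Posedness]\label{cor:tau}
Under Assumptions~\ref{as:miv} and \ref{as:density}, for all $a\ge0$ and $h\in\mathcal H(a)$,
\begin{equation}\label{eq:slope}
\|h\|_{\infty,t}\le\bar C(\|Th\|_2+a).
\end{equation}
In particular, $\tau(a)\le2\bar C$ whenever $a\le1/(2\bar C)$.
\end{corollary}

\begin{remark}[The pointwise bound loses nothing]
Conditions \eqref{eq:lower} and \eqref{eq:upper} can be read back from \eqref{eq:sandwich}. The upper bound for $h=-1_{(0,z]}$ at a point $x>z$ is \eqref{eq:lower}, and the lower bound for $h=1_{(z,1)}$ at a point $x<z$ is \eqref{eq:upper}. Given stochastic monotonicity, \eqref{eq:sandwich} is therefore equivalent to these two conditions.\QEDA
\end{remark}

\begin{remark}[Identification bounds]
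If $g$ is increasing and we take $h=g$, then $y_1:=\Ep[Y|W\le w_1]\le M(w_1)$ and $y_2:=\Ep[Y|W\ge w_2]\ge M(w_2)$. Hence \eqref{eq:sandwich} gives
$$
y_1-\frac{y_2-y_1}{C_F-1}\le g(x)\le y_2+\frac{y_2-y_1}{C_F-1},\qquad x\in(x_1,x_2),
$$
whether or not $g$ is point-identified.\QEDA
\end{remark}

\section{Non-asymptotic Error Bounds under Monotonicity}\label{sec:est}

This section derives the error bound in Theorem 2 of CW. Let $(Y_i,X_i,W_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,W)$. Let $p=(p_1,\dots,p_K)'$ and $q=(q_1,\dots,q_J)'$ collect the first elements of two orthonormal bases of $L^2[0,1]$, and put $\xi_n:=\max\{\sup_x\|p(x)\|,\sup_w\|q(w)\|\}$. Define
$$
A:=\Ep[q(W)p(X)'],\qquad Q:=\Ep[q(W)q(W)'],\qquad \mu:=\Ep[q(W)Y],
$$
and denote the corresponding sample averages by $\hat A$, $\hat Q$, and $\hat\mu$. Given a large constant $C_b\ge\|g\|_2$, the constrained estimator is $\hat g^c:=p'\hat\beta$, where $\hat\beta$ minimizes
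\begin{equation}\label{eq:criterion}
(\hat\mu-\hat Ab)'\hat Q^{-1}(\hat\mu-\hat Ab)
\end{equation}
over all $b\in\mathbb R^K$ such that $\|b\|\le C_b$ and $p'b$ is increasing. With $\mathcal H_n(a):=\mathcal H(a)\cap\mathrm{span}\{p_1,\dots,p_K\}$, the restricted and unrestricted sieve measures of ill-posedness are
\begin{align*}
\tau_{n,t}(a)&:=\sup\big\{1/\|Th\|_2:\ h\in\mathcal H_n(a),\ \|h\|_{2,t}=1\big\},\\
\tau_n&:=\sup\big\{1/\|Th\|_2:\ h\in\mathcal H_n(\infty),\ \|h\|_2=1\big\}.
\end{align*}
Clearly $\tau_{n,t}(a)\le\tau_n$ for all $a$.

\begin{assumption}[Regression function, moments, dimensions]\label{as:moments}
The function $g$ is increasing, $\Ep[\varepsilon^2|W]$ and $\Ep[g(X)^2|W]$ are at most $C_B$, and $K\le J\le C_JK$.
\end{assumption}

\begin{assumption}[Approximation of $g$]\label{as:approx}
For some $s>0$, there is an increasing function $g_n=p'\beta_n$ with $\|g-g_n\|_2\le C_gK^{-s}$ and $\|T(g-g_n)\|_2\le C_g\tau_n^{-1}K^{-s}$.
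\end{assumption}

\begin{assumption}[Approximation of $T$]\label{as:operator}
$T$ is injective, and $\|T(p'b)-q'Ab\|_2\le C_a\tau_n^{-1}K^{-s}\|b\|$ for all $b\in\mathbb R^K$.
\end{assumption}

\begin{assumption}[Sieve regularity]\label{as:sieve}
(i) $\|\beta_n\|\le C_b$. (ii) $\|\Ep[p(X)p(X)']\|\le C_p$.
\end{assumption}

Assumptions~\ref{as:moments}--\ref{as:operator} restate Assumptions 3--6 and 8 of CW. Their Assumption 7, on approximating the reduced form, is not needed. Assumption~\ref{as:sieve} is absent from their list, but their proof uses both of its parts, and so does ours. They use (i) when they compare the criterion at its minimizer with its value at $\beta_n$, and (ii) is a hypothesis of their Lemma 10, which they apply to $\hat A$. Part (i) holds once $C_b\ge\|g\|_2+C_g$, and part (ii) holds if $X$ has a bounded density.

\begin{theorem}[Error Bound for the Constrained Estimator]\label{thm:risk}
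Under Assumptions~\ref{as:miv}--\ref{as:sieve}, there are constants $c,C>0$, depending only on the constants in these assumptions, with the following property. Let $\alpha\in(0,1)$ and $\delta\ge0$, suppose that $\xi_n^2\log n/n\le c$, and put
$$
r_n:=\Big(\frac K{\alpha n}+\frac{\xi_n^2\log n}n\Big)^{1/2}.
$$
Then, on an event of probability at least $1-\alpha-n^{-1}$,
\begin{align}
\|\hat g^c-g\|_{2,t}&\le C\big\{\delta+\tau_{n,t}(\|Dg_n\|_\infty/\delta)\,r_n+K^{-s}\big\},\label{eq:risk1}\\
\|\hat g^c-g\|_{2,t}&\le C\min\big\{\|Dg\|_\infty+r_n,\ \tau_nr_n\big\}+CK^{-s},\label{eq:risk2}\\
\|\hat g^c-g\|_{\infty,t}&\le C\big\{\|Dg\|_\infty+r_n+K^{-s}\big\}.\label{eq:risk3}
\end{align}
\end{theorem}

Bounds \eqref{eq:risk1} and \eqref{eq:risk2} are those of CW, and our treatment of sampling error is a condensed version of theirs. Bound \eqref{eq:risk3} is a by-product of the pointwise argument. It shows that the part of their bound that does not involve $\tau_n$ holds uniformly over $(x_1,x_2)$.

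\appendix

\section{Proofs for Section~\ref{sec:bound}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the middle inequality in \eqref{eq:main} needs proof. Replacing $h$ by $-h$ if necessary, let $h$ be increasing. Then $M(w)=\int h\,dF_w$ is increasing on $(0,1)$ by stochastic dominance (Lemma~\ref{lem:fosd}).\footnote{$M$ is finite on all of $(0,1)$. Indeed, $\int h^+dF_w$ and $\int h^-dF_w$ are monotone in $w$ by Lemma~\ref{lem:fosd}, and they are finite for almost every $w$ because $\Ep|h(X)|\le C_T^{1/2}\|h\|_2$.}

Fix $x\in(x_1,x_2)$ and put $\theta:=1/C_F$. For all $z\in(0,1)$,
\begin{align*}
F_{w_2}(z)&\le\theta F_{w_1}(z)+(1-\theta)1\{z\ge x\},\\
F_{w_1}(z)&\ge\theta F_{w_2}(z)+(1-\theta)1\{z\ge x\}.
\end{align*}
The first line is \eqref{eq:lower} when $z<x$, the second is \eqref{eq:upper} when $z\ge x$, and otherwise both follow from $0\le F_{w_2}\le F_{w_1}\le1$. The right-hand sides are distribution functions of mixtures with a point mass at $x$, so stochastic dominance gives
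$$
M(w_2)\ge\theta M(w_1)+(1-\theta)h(x),\qquad M(w_1)\le\theta M(w_2)+(1-\theta)h(x).
$$
This is \eqref{eq:sandwich}. Put $B:=\max\{-M(w_1),M(w_2)\}=\max\{|M(w_1)|,|M(w_2)|\}$. Since $M$ is increasing, $|M|\ge B$ throughout $(0,w_1]$ or throughout $[w_2,1)$, and so
$$
\|Th\|_1=\int_0^1|M(w)|f_W(w)\,dw\ge c_W\min\{w_1,1-w_2\}B.
$$
Together with \eqref{eq:sandwich}, this yields
\[
|h(x)|\le\frac{C_F+1}{C_F-1}\,B\le\bar C\|Th\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
We may take $a<\infty$. Fix $x\in(x_1,x_2)$ and let $\ell(z):=a(z-x)$. The function $h+\ell$ is increasing and equals $h(x)$ at $x$, while $\|T\ell\|_1\le\Ep|\ell(X)|\le a$. Theorem~\ref{thm:main} gives $|h(x)|\le\bar C(\|Th\|_1+a)$, and \eqref{eq:slope} follows. If $\|h\|_{2,t}=1$ and $0\le a\le1/(2\bar C)$, we get $1\le\bar C\|Th\|_2+1/2$, so $\tau(a)\le2\bar C$. For $a<0$, use $\mathcal H(a)\subset\mathcal H(0)$.
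\end{proof}

\section{Proofs for Section~\ref{sec:est}}

Here $C$ may change from line to line, but depends only on the constants in Assumptions~\ref{as:miv}--\ref{as:sieve}.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The claim is vacuous for $n=1$. Let $n\ge2$ and work on the event of Lemma~\ref{lem:sampling} below. The eigenvalues of $Q$ lie in $[c_W,C_W]$, so for small $c$ those of $\hat Q$ lie in $[c_W/2,2C_W]$. Since $\beta_n$ is feasible in \eqref{eq:criterion},
$$
\|\hat\mu-\hat A\hat\beta\|\le C\|\hat\mu-\hat A\beta_n\|.
$$
For $\|b\|\le C_b$, the vectors $\hat\mu-\hat Ab$ and $\mu-Ab$ are within $Cr_n$ of each other. Therefore
$$
\|A(\hat\beta-\beta_n)\|\le\|\mu-A\hat\beta\|+\|\mu-A\beta_n\|\le C\big(r_n+\|\mu-A\beta_n\|\big).
$$
By \eqref{eq:model}, $\mu-A\beta_n=\int_0^1q(w)\,(T(g-g_n))(w)\,dw$. This vector has norm at most $C_g\tau_n^{-1}K^{-s}$ by Bessel's inequality and Assumption~\ref{as:approx}. Put $h:=\hat g^c-g_n$. As $\|\hat\beta-\beta_n\|\le2C_b$, Assumption~\ref{as:operator} now gives
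\begin{equation}\label{eq:weak}
\|Th\|_2\le C(r_n+\tau_n^{-1}K^{-s}).
\end{equation}

Since $\hat g^c$ is increasing, either $\|h\|_{2,t}\le\delta$ or $h/\|h\|_{2,t}\in\mathcal H_n(\|Dg_n\|_\infty/\delta)$. Hence
$$
\|h\|_{2,t}\le\delta+\tau_{n,t}(\|Dg_n\|_\infty/\delta)\|Th\|_2 .
$$
Inserting \eqref{eq:weak}, and using $\tau_{n,t}(\cdot)\le\tau_n$ and $\|g-g_n\|_2\le C_gK^{-s}$, proves \eqref{eq:risk1}.

Next, $\tau_n^{-1}\le\|Tp_1\|_2\le C_T^{1/2}$, so \eqref{eq:weak} and Assumption~\ref{as:approx} imply $\|T(\hat g^c-g)\|_2\le C(r_n+K^{-s})$. Since $\hat g^c-g\in\mathcal H(\|Dg\|_\infty)$, inequality \eqref{eq:slope} yields \eqref{eq:risk3}. Finally, \eqref{eq:risk2} follows from \eqref{eq:risk3} and from \eqref{eq:risk1} with $\delta=0$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Under the conditions of Theorem~\ref{thm:risk}, with $n\ge2$ and $c\le\log2$, put $\rho_n:=(\xi_n^2\log n/n)^{1/2}$. With probability at least $1-\alpha-n^{-1}$,
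$$
\|\hat\mu-\mu\|\le C\big(K/(\alpha n)\big)^{1/2},\qquad\|\hat A-A\|\le C\rho_n,\qquad\|\hat Q-Q\|\le C\rho_n .
$$
\end{lemma}

\begin{proof}
We have $\Ep\|\hat\mu-\mu\|^2\le n^{-1}\Ep[Y^2\|q(W)\|^2]\le4C_BC_WC_JK/n$. By Markov's inequality, the first bound fails with probability at most $\alpha$.

For the other two, let $v_i$ be $p(X_i)$ or $q(W_i)$, and put $Z_i:=q(W_i)v_i'-\Ep[q(W_i)v_i']$. Then $\|Z_i\|\le2\xi_n^2$. In the positive semidefinite order, $\Ep[Z_iZ_i']\preceq\xi_n^2Q$ and $\Ep[Z_i'Z_i]\preceq\xi_n^2\Ep[v_iv_i']$, so both have norm at most $\Lambda\xi_n^2$, where $\Lambda:=\max\{C_W,C_p\}$. Also $\rho_n\le1$ and $K\le J=\int_0^1\|q(w)\|^2dw\le\xi_n^2\le n$. Lemma~\ref{lem:bernstein} gives
$$
\Pr\Big(\Big\|\sum_{i=1}^nZ_i\Big\|\ge Ln\rho_n\Big)\le2n\exp\Big(-\frac{L^2\log n}{2\Lambda+4L/3}\Big)\le2n^{-3}
$$
for a large enough $L$ depending only on $\Lambda$. The two failure probabilities sum to at most $4n^{-3}\le n^{-1}$.
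\end{proof}

\section{Technical tools}

Both facts below are standard. Theorem~\ref{thm:main} and Corollary~\ref{cor:tau} use only the first.

\begin{lemma}[Stochastic dominance]\label{lem:fosd}
Let $F\ge G$ be distribution functions of probability measures on $(0,1)$, and let $h$ be increasing. Then $\int h\,dF\le\int h\,dG$ whenever both integrals exist in $[-\infty,\infty]$.
\end{lemma}

\begin{proof}
The quantile functions satisfy $F^{-1}\le G^{-1}$, so $\int_0^1h(F^{-1}(u))\,du\le\int_0^1h(G^{-1}(u))\,du$.
\end{proof}

\begin{lemma}[Matrix Bernstein inequality; \citealp{T12}, Theorem 1.6]\label{lem:bernstein}
Let $Z_1,\dots,Z_n$ be independent $d_1\times d_2$ random matrices with mean zero and $\|Z_i\|\le R$ almost surely. If $\|\sum_i\Ep[Z_iZ_i']\|$ and $\|\sum_i\Ep[Z_i'Z_i]\|$ are at most $\sigma^2$, then for all $u>0$,
$$
\Pr\Big(\Big\|\sum_{i=1}^nZ_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
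$$
\end{lemma}

\end{document}
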